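# Linear stable inversion in nonlinear feedforward control: necessary and sufficient conditions for smooth nonminimum phase systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedforward controllers for nonlinear nonminimum phase systems often combine causal nonlinear blocks, such as neural networks, with linear filters that handle the nonminimum phase zeros. This paper determines when such a controller, built from smooth blocks, can be exact. We consider smooth, square, discrete-time plants with exponentially fading memory, whose linearization at an equilibrium has invertible feedthrough and no zeros on the unit circle. We call the nonminimum phase zeros *fixed* if linearizing along a periodic input does not change them. Near the equilibrium, three properties are equivalent: the zeros are fixed, an exact controller of this type exists, and the plant is a series connection of linear all-pass filters and nonlinear minimum phase systems. For globally stably invertible plants with uniformly invertible feedthrough, fixed zeros also characterize exact tracking on every bounded set of references. One backward-running linear state per zero then suffices. If the zeros move, reaching an incremental error gain $\eta$ near the equilibrium takes $\Theta(\log(1/\eta))$ backward states or preview samples. In that case, inverses of all-pass/minimum phase models have an error floor at every depth.

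## 1. Introduction

Inversion-based feedforward control of a linear plant starts with a factorization. The minimum phase factor is inverted forward in time. The remaining zeros are inverted backward in time, or approximated as in zero phase error tracking control [2, 3]. Nonlinear plants also have bounded noncausal inverses under suitable conditions [4], but these are typically computed by a new iteration for every reference.

It is therefore attractive to keep the linear treatment of the zeros and learn the rest. Bolderman et al. [1] pursue this with physics-guided neural networks (PGNNs). For nonminimum phase plants, they either lengthen the preview or apply a stable approximate inversion to the linear layer, and they certify input-to-state stability. Their analysis leaves open whether a nonlinear plant can be inverted exactly when only linear filters look into the future.

The underlying factorization problem is old, see, e.g., [5]. The inner-outer factorizations of [6, 7] use an energy-preserving inner factor that is itself nonlinear, so inverting it is still a nonlinear noncausal problem. Zhang, Wang and Manchester [8] observe that an invertible factor that preserves distances must be affine. They construct neural models that alternate linear all-pass filters with nonlinear minimum phase layers, see also [9]. To our knowledge, the plants that have this structure have not been characterized.

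This paper answers both questions for smooth plants with one condition, stated in terms of the zeros of the linearizations along periodic inputs.

1. Near an equilibrium, the plant has an all-pass/minimum phase factorization if and only if its nonminimum phase zeros are fixed (Theorem 3.1). The zeros may be complex or repeated, and the plant may be multivariable.
2. For globally stably invertible plants with uniformly invertible feedthrough, the same condition characterizes exact feedforward with linear noncausal blocks at all amplitudes (Theorem 3.2). The nonlinearity need not be small.
3. If the zeros move, the best incremental error gain near the equilibrium decays exponentially, and no faster, in the order of the noncausal part (Theorem 4.1).

**Remark 1.1.** The principle that periodic data determine a hyperbolic system comes from rigidity theory in dynamics [10, 11]. We use a growth theorem of Kalinin [12]. Our Lemma B.1 is related to the reductions of matrix cocycles in [13, 14], and we prove it directly because its change of coordinates must be causal and smooth in the input. The lower bound adapts the interpolation constraint of Zames and Francis [15] to periodic linearizations.

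Sec. 2 sets up the problem. Sec. 3 gives the two characterizations, and Sec. 4 treats moving zeros. Examples follow in Sec. 5 and conclusions in Sec. 6. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Feedforward control preliminaries

Signals are bounded sequences on $\mathbb Z$, and $\|u\|$ is the supremum over time and components. The open ball of radius $a$ about zero is $\mathcal B_a$, and $q$ is the forward shift. A map is *smooth* if it is $C^\infty$ and it and each of its derivatives are bounded.

**Definition 2.1.** A *filter* is a smooth, shift-invariant map $F$ from a ball of signals to signals, with $F(0)=0$, that has exponentially fading memory (cf. [16]). That is, for some $C>0$ and $\theta\in(0,1)$,

$$
|F(u)(0)-F(u')(0)|\le C\theta^n\qquad\text{whenever } u=u' \text{ on } [-n,n].
$$

It is *causal* if $F(u)(0)$ depends only on $u(k)$, $k\le0$. The transfer function of $DF(0)$ is denoted by $F_0(\lambda)$.

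The main example is the plant considered in [1],

$$
y(k)=h\big(y(k-1),\dots,y(k-n_a),\,u(k-n_k-1),\dots,u(k-n_k-n_b)\big). \tag{1}
$$

Suppose that $h$ is smooth, $h(0)=0$, and the linearization at zero is exponentially stable. Then $G(u)(k):=y(k+n_k+1)$ is a causal filter, as shown in Appendix A. Unstable plants must first be stabilized. We remove the delay in this way, so that a feedforward controller $F$ gives the tracking error

$$
e(r)=r-G(F(r)).
$$

**Assumption 2.1.** The plant $G$ is a causal filter with $m$ inputs and $m$ outputs, and $\det G_0(\lambda)\ne0$ for $|\lambda|=1$ and for $\lambda=\infty$.

The zeros of $\det G_0$ in $|\lambda|>1$, repeated according to multiplicity, are $z_1,\dots,z_{n_{\rm us}}$. Under Assumption 2.1, $G$ has a local inverse $G^{-1}$ that is a filter. This is the ideal feedforward controller, and it is noncausal if $n_{\rm us}>0$.

### 2.2. Controllers with a linear noncausal part

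**Definition 2.2.** A causal filter is *minimum phase* if it has a local inverse that is a causal filter. An *all-pass filter* is a stable, causal, real rational square filter $\Theta$ with $\Theta(1/\lambda)^T\Theta(\lambda)=I$.

**Definition 2.3.** A *cascade* on $\mathcal B_a$ is a finite composition, defined on $\mathcal B_a$, of blocks of two types:

- causal filters;
- linear rational filters without poles on the unit circle, acting as bounded two-sided convolutions.

Its *noncausal order* $\nu$ is the total number of poles of the linear blocks in $1<|\lambda|\le\infty$, counted with McMillan multiplicity.

The depth and the dimensions of the intermediate signals are arbitrary, and the blocks need not be invertible. Parallel branches are therefore included. Each state of a backward linear recursion contributes one to $\nu$, as does each scalar sample of preview. Near an exponentially stable equilibrium, a smooth PGNN with extended preview [1] is a cascade.

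### 2.3. Problem statement

*For which plants does a cascade track every reference exactly, and which plants are series connections of all-pass and minimum phase filters? If exact tracking is impossible, how does the error depend on the noncausal order?*

## 3. Fixed zeros and exact feedforward control

### 3.1. Zeros along periodic inputs

Let $u$ be $N$-periodic. For $|\mu|\ge1$, let $\mathcal E_\mu$ be the $mN$-dimensional space of complex sequences with $\delta(k+N)=\mu\delta(k)$. These sequences are bounded in the past, so the causal operator $DG(u)$ acts on $\mathcal E_\mu$. As for linear periodic systems [17], define

$$
\mathcal Z_N(u):=\{\mu:\ |\mu|>1,\ DG(u)\delta=0\text{ for some nonzero }\delta\in\mathcal E_\mu\}.
$$

In particular, $\mathcal Z_N(0)=\{z_1^N,\dots,z_{n_{\rm us}}^N\}$. For plant (1), $\mathcal Z_N(u)$ consists of the unstable eigenvalues of a product of $N$ companion matrices. These are obtained by linearizing (1) and setting $\delta y=0$.

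**Definition 3.1.** The plant has *fixed zeros* on $\mathcal B_a$ if $\mathcal Z_N(u)=\mathcal Z_N(0)$ for every $N$ and every $N$-periodic $u\in\mathcal B_a$.

The gain, the poles and the stable zeros may still depend on $u$.

### 3.2. Factorization near an equilibrium

**Theorem 3.1 (All-pass/minimum phase factorization).** *Under Assumption 2.1, the following are equivalent.*

1. *$G$ has fixed zeros on some ball.*
2. *On some ball,*
$$
G=M_p\circ\Theta_p\circ\cdots\circ M_1\circ\Theta_1\circ M_0, \tag{2}
$$
*with minimum phase filters $M_i$ and all-pass filters $\Theta_i$.*
3. *Some cascade gives $e(r)=0$ for all $r$ in some ball.*

*In that case the $\Theta_i$ can be chosen of order one or two, with orders summing to $n_{\rm us}$.*

*Proof.* See Appendix C for $1\Rightarrow2$ and Appendix E for $3\Rightarrow1$. Inverting (2) gives $2\Rightarrow3$. ∎

The main implication is $1\Rightarrow2$, which builds nonlinear operators from information about eigenvalues alone. Fixed zeros yield commuting flows on the space of past inputs that leave the past output unchanged. A causal change of input turns these flows into translations, after which a linear all-pass factor can be divided out.

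### 3.3. References of arbitrary amplitude

**Assumption 3.1.** $G$ is a bijection of the space of bounded signals, and $G$ and $G^{-1}$ are filters on every ball. The feedthrough matrix $\partial G(u)(0)/\partial u(0)$ has a uniformly bounded inverse.

The first part says that an ideal feedforward controller with fading memory exists. The second is a quantitative form of the assumption in [1] that (1) can be solved for the newest input.

**Theorem 3.2 (Exact feedforward at all amplitudes).** *Let Assumptions 2.1 and 3.1 hold. Then $G$ has fixed zeros on every ball if and only if, for every $a>0$, some cascade gives $e=0$ on $\mathcal B_a$.*

*In that case the cascade can be chosen with $\nu=n_{\rm us}$, in the form*

$$
\begin{aligned}
\xi_j(k-1)&=T_j\,\xi_j(k)+g_j\big(r_k,\xi_1(k),\dots,\xi_{j-1}(k)\big),\qquad j=1,\dots,p,\\
u_{\rm ff}(k)&=g_0\big(r_k,\xi_1(k),\dots,\xi_p(k)\big).
\end{aligned} \tag{3}
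$$

*Here $r_k$ is the past of $r$ up to time $k$. The $T_j$ are constant Schur matrices of size one or two, with sizes summing to $n_{\rm us}$. The $g_j$ are smooth, have exponentially fading memory, and may depend on $a$.*

*Proof.* See Appendix D for sufficiency and Appendix E for necessity. ∎

Each recursion in (3) is linear in its own state and is run once, backward in time. No iteration is needed.

**Remark 3.1.** The maps $M_i$ and $g_j$ may have infinite memory. Fading memory allows uniform approximation of each $g_j$ by a network fed with a finite window. Such a network adds no recursion and leaves the $T_j$ unchanged. We make no claim about its size.

## 4. Limits imposed by moving zeros

Fix $a_0>0$ so small that, on $\mathcal B_{a_0}$, $G$ is injective and both $DG(u)$ and its feedthrough are invertible. For a cascade $F:\mathcal B_a\to\mathcal B_{a_0}$, define the *incremental error gain*

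$$
\eta(F):=\sup_{r\ne r'\in\mathcal B_a}\frac{\|e(r)-e(r')\|}{\|r-r'\|}.
$$

**Theorem 4.1 (Cost of a moving zero).** *Let Assumption 2.1 hold, and suppose that there is no ball on which $G$ has fixed zeros. For each $a>0$ there is $c\in(0,1)$, independent of the controller, with the following properties.*

1. *Every cascade $F:\mathcal B_a\to\mathcal B_{a_0}$ of noncausal order $\nu$ has $\eta(F)\ge\frac12c^{\nu}$.*
2. *If its blocks are minimum phase filters and inverses of all-pass filters, then $\eta(F)\ge\frac12c^{n_{\rm us}}$, however many blocks it has.*

*Conversely, for small $a$ there are $C>0$ and $\theta<1$ such that, for every $n\ge1$, some cascade of noncausal order $mn$ has $\eta\le C\theta^n$.*

*Proof.* See Appendix E. ∎

There is thus no intermediate case near an equilibrium. Either noncausal order $n_{\rm us}$ gives zero error, or the order needed for error gain $\eta$ grows like $\log(1/\eta)$.

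## 5. Examples

**Output-dependent parasitic forces.** Suppose that $h$ in (1) is linear apart from an additive function of the sampled outputs, as in a discrete-time model of cogging. Setting $\delta y=0$ removes this term from the linearization, so the zeros are fixed.

**A factorization that is not visible in the equations.** Consider

$$
\begin{aligned}
x_1(k+1)&=2x_1(k)+x_2(k)^2+y(k),\\
x_2(k+1)&=3x_2(k)+y(k),\\
y(k)&=u(k)+4x_1(k)-9x_2(k).
\end{aligned}
$$

Here $G_0(\lambda)=(\lambda-2)(\lambda-3)/\lambda^2$. With $\delta y=0$, the linearized state equation is triangular with diagonal entries $2$ and $3$, so the zeros are fixed. By Theorem 3.1, the plant is locally a series connection of two first-order all-pass filters and three scalar minimum phase filters.

**Constant inputs do not suffice.** For $\varepsilon\neq0$, let

$$
y(k)=u(k)-2u(k-1)+\varepsilon\big(u(k)-u(k-1)\big)^3.
$$

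The zero equals $2$ at every equilibrium. For $u(k)=\alpha(-1)^k$ with small $\alpha\ne0$, however,

$$
\mathcal Z_2(u)=\left\{\Big(\frac{2+12\varepsilon\alpha^2}{1+12\varepsilon\alpha^2}\Big)^2\right\}\ne\{4\}.
$$

Theorem 4.1 applies, although all equilibrium linearizations coincide.

**Fixed zeros are exceptional.** Let $m=1$ and $n_{\rm us}\ge1$. Adding $\varepsilon u(k)^2$ to $G(u)(k)$ adds $2\varepsilon\bar u$ to the transfer function at the constant input $\bar u$. The modified plant therefore has fixed zeros for at most one $\varepsilon$.

## 6. Conclusions

For the smooth plants considered here, linear stable inversion combined with causal nonlinear blocks is exact precisely when the nonminimum phase zeros do not vary along periodic inputs. Near an equilibrium, this also characterizes all-pass/minimum phase factorization. Output-dependent additive terms satisfy the condition, while arbitrarily small input-dependent terms can violate it. We have not determined whether the factorization (2), as opposed to the controller (3), extends to arbitrary amplitudes. Nonsmooth effects such as Coulomb friction are not covered.

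## Appendix A. Calculus with fading memory

Let $X=\ell^\infty(\mathbb Z_{\le0},\mathbb R^m)$ be the space of pasts, and write $u_k(j)=u(k+j)$. On $X$, the map $\tau$ deletes the newest sample, $(\tau u)(j)=u(j-1)$, and $\sigma$ appends a zero sample. A causal filter acts on $X$ and commutes with $\tau$.

A smooth map $f$ from a ball of $X$ to a Banach space is *regular* if $\|f(u)-f(u')\|\le C\theta^n$ whenever $u=u'$ on $[-n,0]$. Causal filters are exactly the maps $F(u)(k)=f(u_k)$ with $f$ regular and vector-valued and $f(0)=0$.

A sequence is *negligible* if it is $O(\theta^n)$ for some $\theta<1$, and *tame* if it is $O(e^{\epsilon n})$ for every $\epsilon>0$. These bounds are uniform over the ball in question. Constants may change between lines, and radii may be reduced by arbitrarily small amounts.

**(A1) Composition.** Replace the samples before time $-n$ of one argument by those of the other. Since a regular map is Lipschitz,

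$$
\|f(u)-f(u')\|\le C\Big(\theta^n+\max_{-n\le k\le0}|u(k)-u'(k)|\Big).
$$

The analogous bound holds for filters, so compositions retain fading memory. Regular maps are also Hölder for the metric $\sup_k2^{-|k|}|u(k)-u'(k)|$, in which closed balls are compact. In particular, the inverse of a regular invertible matrix function is regular.

**(A2) Derivatives.** On $[0,\epsilon]$, Taylor's formula gives

$$
\|\varphi'(0)\|\le2\epsilon^{-1}\sup\|\varphi\|+\epsilon\sup\|\varphi''\|.
$$

Take $\epsilon$ exponentially small. By induction on the order, a negligible sequence of maps with tame derivatives has negligible derivatives.

Next take $\varphi(t)=F(u+t\delta)(0)-F(u'+t\delta')(0)$ with $\|\delta\|,\|\delta'\|\le1$. If $(u,\delta)=(u',\delta')$ on $[-n,n]$, we obtain

$$
|(DF(u)\delta)(0)-(DF(u')\delta')(0)|\le C\theta^n .
$$

Hence $DF(u)$ is given by a matrix with entries $O(\theta^{|k-j|})$, whose rows depend on $u$ with fading memory. The same estimate holds for regular maps.

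**(A3) Inverses.** Suppose that $\det F_0\ne0$ on the unit circle. Then $F_0^{-1}$ has an exponentially decaying impulse response, and $J={\rm id}-F_0^{-1}F$ has Lipschitz constant $\epsilon\ll1$ on a small ball. Solving $u=J(u)+F_0^{-1}y$ by iteration gives a smooth local inverse. It is causal if $F$ and $F_0^{-1}$ are.

The entries of $DJ(u)$ are at most $\sqrt{C\epsilon}\,\theta^{|k-j|/2}$. Thus $J$ also contracts the norm $\sup_k\theta^{|k|/4}|u(k)|$, where $\theta$ is taken close enough to one that $F_0^{-1}$ is bounded in this norm. The inverse therefore has fading memory. Applying this to $(u,y)\mapsto(u,y-h(\cdots))$, with the delay removed, shows that (1) defines a causal filter.

**(A4) Flows and implicit functions.** If $w$ is a regular vector field on $X$ with flow $\Phi_t$, then $d=\Phi_t(u)-u$ solves $\dot d=w(u+d)$. By Gronwall's inequality, $d$ is regular for small $t$. The same argument covers linear differential equations with regular coefficients. Solutions of uniformly nondegenerate implicit equations with regular data are regular, because they depend on the data in a Lipschitz way.

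**(A5) Frames.** Let $P(u)$ be a regular family of projections. Solve

$$
\partial_sU=[\partial_sP(su),P(su)]\,U,\qquad U|_{s=0}=I,
$$

up to $s=1$, as in [18, II.4.2]. This gives a regular $U(u)$ with regular inverse, $U(0)=I$, and $P(u)=U(u)P(0)U(u)^{-1}$.

## Appendix B. Consequences of constant periodic spectra

For a matrix function $A$ on $X$, write $A^{(n)}(u)=A(u)A(\tau u)\cdots A(\tau^{n-1}u)$.

We use the following theorem of Kalinin [12, Theorem 1.3]. *Consider a Hölder cocycle of invertible matrices over a homeomorphism of a compact metric space with the closing property. Suppose that every eigenvalue of the product over every $N$-periodic orbit has modulus at most $e^{N\chi}$. Then, for every $\epsilon>0$, all products of length $n$ have norm at most $C_\epsilon e^{n(\chi+\epsilon)}$.*

The shift on a closed ball of signals, with the metric in (A1), has the closing property. Indeed, let $\Delta$ be the distance from $u$ to $q^nu$, and let $u'$ repeat $u(0),\dots,u(n-1)$ periodically. Let $u''$ equal $u$ before time zero and $u'$ from then on. For $0\le i\le n$, the point $q^iu''$ is within $2\Delta\,2^{-i}$ of $q^iu'$ and within $2\Delta\,2^{-(n-i)}$ of $q^iu$. These are the required estimates.

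**Lemma B.1.** *Let $A$ be a regular map from a ball of $X$ to $GL_d(\mathbb R)$, and let $K=A(0)$ have spectral radius one. Suppose that $A^{(N)}(u)$ and $K^N$ have the same characteristic polynomial whenever $\tau^Nu=u$.*

*Then, on any smaller ball, $A^{(n)}$ is tame. Moreover, there are a minimal nonzero $K$-invariant subspace $V$, on which $K$ has unimodular eigenvalues, and a regular family of linear maps $H(u):V\to\mathbb R^d$ such that*

$$
A(u)H(\tau u)=H(u)K|_V,\qquad H(0)v=v. \tag{4}
$$

*The family $H$ has a regular left inverse. By minimality, $\dim V\le2$.*

*Proof.* Let $\mathcal U$ be the spectral subspace of $K$ for its unimodular eigenvalues, with dimension $l$ and spectral projection $\Pi$. Negative powers of $K$ are taken on $\mathcal U$, where they are tame.

By Kalinin's theorem, $A^{(n)}$ is tame and the exterior power $\wedge^{l+1}A^{(n)}$ is negligible. The latter is zero if $l=d$. The product rule shows that every derivative of $A^{(n)}$ is tame. By telescoping, two cocycle products of length $O(n)$ differ negligibly if their factors do.

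*Step 1: continuation by zero input.* Put $Y_n(u)=A^{(n)}(\sigma^nu)$. Since $A(\sigma^nu)-K$ is negligible, so is $Y_{n+1}-KY_n$. Consequently

$$
\Gamma(u):=\lim_{n\to\infty}K^{-n}\Pi Y_n(u)
$$

converges exponentially, and $Y_n-K^n\Gamma$ is negligible. The map $\Gamma$ is smooth by (A2). It is regular because $Y_n(u)-Y_n(u')$ is negligible when $u=u'$ on $[-n,0]$.

For $u$ supported in $(-L,0]$, define on $\mathcal U$

$$
H(u)=A^{(L)}(u)K^{-L},\qquad S(u)=\Gamma(u)H(u).
$$

These maps do not depend on $L$. They satisfy $S(0)=I$ and $A(u)H(\tau u)=H(u)K$.

*Step 2: a trace identity.* Fix $u^1,\dots,u^j$ supported in $(-L,0]$, and integers $m_1,\dots,m_j$. For large $n$, form a periodic input whose period consists of $j$ blocks. Block $i$ has length $n+m_i$ and contains the $L$ samples of $u^i$ followed by zeros.

Earlier blocks have a negligible effect on the factors in block $i$. Up to a negligible error, the product over that block is therefore

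$$
K^{n+m_i-L}\,\Gamma(u^i)A^{(L)}(u^i).
$$

This matrix has range in $\mathcal U$, and on $\mathcal U$ it equals $K^{n+m_i-L}S(u^i)K^L$. With traces taken on $\mathcal U$, the hypothesis gives

$$
\operatorname{tr}\big(K^{n+m_j}S(u^j)\cdots K^{n+m_1}S(u^1)\big)-\operatorname{tr}K^{jn+\sum m_i}\longrightarrow0 .
$$

The left side is a finite sum of polynomials in $n$ times $n$th powers of unimodular numbers. Such a sum tends to zero only if it vanishes identically. At $n=0$ we obtain

$$
\operatorname{tr}\big(K^{m_j}S(u^j)\cdots K^{m_1}S(u^1)\big)=\operatorname{tr}K^{\sum m_i}. \tag{5}
$$

*Step 3: a common fixed subspace.* We use the classical trace argument for unipotent matrix groups. Let $\mathcal A$ be the real algebra generated on $\mathcal U$ by $K^{\pm1}$ and all $S(u)$. Let $\mathcal I$ be the two-sided ideal generated by all $S(u)-I$. By (5), every element of $\mathcal I$ has trace zero. So do its powers, and hence every element of $\mathcal I$ is nilpotent. In particular, $\det S(u)=1$.

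Choose a minimal nonzero $\mathcal A$-invariant subspace $V$. Suppose that $Wv\ne0$ for some $W\in\mathcal I$ and $v\in V$. Minimality gives $W'\in\mathcal A$ with $W'Wv=v$, which contradicts nilpotency. Thus every $S(u)$ is the identity on $V$, and $V$ is a minimal $K$-invariant subspace.

*Step 4: infinite pasts.* Let $u$ and $u'$ retain only the newest $j+1$ and $j$ samples of a given past. For a unit vector $v\in V$, put $x=H(u)v-H(u')v$. We show that $x$ is negligible in $j$.

First, $\Gamma(u)x$ is negligible, since $S(u)v=S(u')v$, $\Gamma$ is regular, and $H(u')$ is tame.

Next, put $n=\lfloor j/2\rfloor$. We have

$$
H(u)=A^{(n)}(u)H(\tau^nu)K^{-n},
$$

and likewise for $u'$. The difference $A^{(n)}(u)-A^{(n)}(u')$ is negligible. Let $h_1,\dots,h_l$ be the images under $H(u)$ of a fixed basis of $\mathcal U$. Up to negligible errors, $h_1,\dots,h_l,x$ are then images of tame vectors under $A^{(n)}(u)$. Hence $h_1\wedge\cdots\wedge h_l\wedge x$ is negligible.

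Contract this exterior product with the $l$ components of $\Gamma(u)$. The result is $\pm\det S(u)\,x=\pm x$, plus terms bounded by a tame factor times $|\Gamma(u)x|$. Thus $x$ is negligible.

It follows that $H|_V$, evaluated on truncations, converges exponentially for every past. The limit has fading memory and is smooth by (A2). Both (4) and $\Gamma(u)H(u)v=v$ pass to the limit. Composing $\Gamma$ with a fixed projection onto $V$ gives the left inverse. ∎

**Application to the plant.** Work on a sufficiently small ball under Assumption 2.1, or on any ball if Assumption 3.1 also holds. Let a bar denote extension of a past by zero, and define on $X$

$$
P(u)\delta=\big[DG(\bar u)^{-1}\,\mathbf 1_{k>0}\,DG(\bar u)\,\bar\delta\big]_{k\le0}.
$$

By causality, $P(u)$ is a projection onto $\ker DG(u)\subset X$. Apply (A2) to $G$ and $G^{-1}$. Row $k$ of $P(u)$ has norm $O(\theta^{|k|})$ and depends on $u$ with fading memory. Hence $P$ is regular, and kernel elements decay exponentially into the past.

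The space $\mathcal K=\ker DG(0)\subset X$ has dimension $n_{\rm us}$. This is the index formula for the surjective block Toeplitz operator $DG(0)$ [19]. By (A5), there is a regular family of isomorphisms $E(u):\mathcal K\to\ker DG(u)$, with a regular left inverse $E^+(u)$ and with $E(0)$ the inclusion.

Since the feedthrough is invertible, $\tau$ maps $\ker DG(u)$ injectively, and thus bijectively, to $\ker DG(\tau u)$. Therefore

$$
\tau E(u)=E(\tau u)Z(u)^{-1} \tag{6}
$$

defines a regular invertible matrix function $Z$.

If $\tau^Nu=u$, an eigenvector of $Z^{(N)}(u)$ with eigenvalue $\mu$ gives a decaying kernel element with $\tau^N\delta=\mu^{-1}\delta$. It extends to an element of $\mathcal E_\mu$, so $\mu\in\mathcal Z_N(u)$. Now assume the following consequence of fixed zeros:

**(F)** For each $N$, the union of $\mathcal Z_N(u)$ over the $N$-periodic $u$ in the ball is finite.

By continuity along $su$, $0\le s\le1$, the matrices $Z^{(N)}(u)$ and $Z(0)^N$ have the same characteristic polynomial. If $n_{\rm us}>0$, Lemma B.1 therefore applies to $A=Z/\varrho$, where $\varrho>1$ is the spectral radius of $Z(0)$.

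## Appendix C. Proof of Theorem 3.1, implication $1\Rightarrow2$

We show by induction on $n_{\rm us}$ that (F) implies (2). If $n_{\rm us}=0$, then $G$ is minimum phase by (A3). Otherwise, take $V\subset\mathcal K$ and $H$ from Appendix B, and put $T=\tau|_V$. The eigenvalues of $T$ have modulus $1/\varrho$.

*Step 1: commuting flows.* For $v\in V$, define the regular vector field $w_v(u)=E(u)H(u)v$. By (4) and (6),

$$
w_v(0)=v,\qquad DG(u)w_v(u)=0,\qquad \tau w_v(u)=w_{Tv}(\tau u).
$$

The Lie bracket $[w_v,w_{v'}](u)$ also lies in $\ker DG(u)$, so it equals $E(u)x$ for some $x$. Moreover,

$$
\tau^n[w_v,w_{v'}](u)=[w_{T^nv},w_{T^nv'}](\tau^nu)=O(\|T^n\|^2).
$$

Thus $|x|\le C\|Z^{(n)}(u)\|\,\|T^n\|^2$, which is $\varrho^{-n}$ times a tame sequence. Hence $x=0$, and the fields commute.

Let $\Phi_v$ be the time-one map of $w_v$. For small arguments,

$$
\Phi_{v+v'}=\Phi_v\circ\Phi_{v'},\qquad G\circ\Phi_v=G,\qquad \tau\circ\Phi_v=\Phi_{Tv}\circ\tau. \tag{7}
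$$

*Step 2: a causal change of input.* Choose a projection $\pi:X\to V$ that depends on finitely many samples. The equation $\pi\Phi_{-t}(u)=0$ has a unique small solution $t(u)\in V$. It is regular by (A4), and

$$
Dt(0)=\pi,\qquad t(\Phi_vu)=t(u)+v.
$$

Define $f(u)=\big(\Phi_{-t(u)}(u)+t(u)\big)(0)$. Then $Df(0)\delta=\delta(0)$ and $f(\Phi_vu)=f(u)+v(0)$.

The causal filter $M(u)(k)=f(u_k)$ has $DM(0)=I$, so it is minimum phase by (A3). The last identity in (7) gives $M(\Phi_vu)=M(u)+v$ on $X$. Consequently, for small $s\in X$ and $v\in V$,

$$
(G\circ M^{-1})(s+v)=(G\circ M^{-1})(s). \tag{8}
$$

*Step 3: division by an all-pass filter.* Give $V$ the $\ell^2$ inner product. The map $(v,0)\mapsto(Tv,v(0))$ is an isometry, so it extends to an orthogonal map $O$ of $V\times\mathbb R^m$. Consider the standard lossless realization

$$
(x(k-1),u(k))=O\,(x(k),s(k)).
$$

Solved forward, it has the Schur state matrix $T^T$ and defines an all-pass filter $s=\Theta u$. Solved backward, it has state matrix $T$ and defines $\Theta^{-1}$. A Schur complement gives

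$$
\det\Theta(\lambda)=\pm\frac{\det(T-\lambda^{-1}I)}{\det(I-\lambda^{-1}T)}.
$$

Thus $\Theta$ has order $\dim V$. Its determinant has exactly that many zeros outside the unit disc, and none at infinity.

If $s=0$ at all times $k\le0$, the backward recursion shows that the past of $\Theta^{-1}s$ is $x(0)\in V$. By (8), the filter

$$
G':=G\circ M^{-1}\circ\Theta^{-1}
$$

is therefore causal. We have $G=G'\circ\Theta\circ M$, and $G'$ satisfies Assumption 2.1 with $n_{\rm us}-\dim V$ zeros.

Every small $N$-periodic $s$ equals $\Theta M(u)$ for a small $N$-periodic $u$. On the finite-dimensional space $\mathcal E_\mu$,

$$
DG(u)=DG'(s)\,\Theta\,DM(u).
$$

So every zero of $G'$ at $s$ is a zero of $G$ at $u$. Hence $G'$ satisfies (F), and the induction applies. ∎

## Appendix D. Proof of Theorem 3.2, sufficiency

Fix $a$, and work on a ball that contains $G^{-1}(\mathcal B_a)$ with a positive margin.

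*Step 1: a triangular frame.* Apply Lemma B.1 as in Appendix B. The family $H$ and its left inverse define a regular projection, so (A5) completes $H$ to a regular frame. In this frame, $Z$ is block triangular with one constant diagonal block. The other diagonal block again has constant periodic characteristic polynomials. Rescale it and repeat.

We obtain a regular frame $E(u):V_1\oplus\dots\oplus V_p\to\ker DG(u)$, where $V_p$ is the block found first. In this frame $\tau$ is block lower triangular, with constant diagonal blocks $T_j$ of size at most two. The eigenvalues of $T_j$ have modulus $1/\varrho_j$, where $1<\varrho_1\le\dots\le\varrho_p$.

Put $\mathcal F_j(u)=E(u)(V_j\oplus\dots\oplus V_p)$, and let $\alpha_j$ be the $V_j$-valued coordinate one-form of the frame. Then $\tau$ preserves $\mathcal F_j$, and

$$
\tau^*\alpha_j=T_j\alpha_j\quad\text{on }\mathcal F_j. \tag{9}
$$

*Step 2: integrability.* On $X$, the map $G$ is a submersion, with right inverses $\delta\mapsto[DG(\bar u)^{-1}\bar\delta]_{k\le0}$ that are bounded on the ball. Its fibres are manifolds tangent to $\mathcal F_1$.

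Suppose that $\mathcal F_j$ is integrable. On its leaves, (9) gives

$$
d\alpha_j(x,x')=T_j^{-n}\,d\alpha_j(\tau^nx,\tau^nx').
$$

The form $d\alpha_j$ is bounded. By triangularity, $\tau^n$ has norm at most $\varrho_j^{-n}$ times a polynomial on $\mathcal F_j$. The right side is therefore at most $\varrho_j^{-n}$ times a polynomial, and tends to zero. So $\alpha_j$ is closed on these leaves, and its kernel $\mathcal F_{j+1}$ is integrable. By induction, this holds for all $j$.

*Step 3: charts.* For $v\in V_j$, let $\Phi^j_v$ be the time-one map of $E(\cdot)v$, and put

$$
\psi(u,\xi)=\Phi^p_{\xi_p}\circ\cdots\circ\Phi^1_{\xi_1}(u).
$$

For $\xi$ in a small box, this is a chart of the fibre through $u$. By the inverse function theorem, its size is uniform in $u$.

Fixing $\xi_1,\dots,\xi_{j-1}$ gives a piece of a leaf of $\mathcal F_j$. On that piece, the integral of the closed form $\alpha_j$ along the remaining flows is $\xi_j$. Hence $\alpha_j=d\xi_j$ there.

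Let $u'$ be close to $\tau u$ and in the same fibre. Define $\xi'$ by $\tau\psi(u,\xi)=\psi(u',\xi')$. By (9), $d\xi'_j=T_j\,d\xi_j$ when $\xi_1,\dots,\xi_{j-1}$ are held fixed. Therefore

$$
\xi'_j-T_j\xi_j\quad\text{depends only on }u,\ u',\ \xi_1,\dots,\xi_{j-1}. \tag{10}
$$

*Step 4: the controller.* For a reference past $y$, define

$$
\hat u(y)=\tau^L\big[G^{-1}(\bar y)\big]_{k\le0},
$$

where $L$ is a large fixed integer. Let $r\in\mathcal B_a$ and $u=G^{-1}(r)$. The pasts $u_{k-L}$ and $\hat u(r_k)$ lie in the same fibre. By fading memory of $G^{-1}$, their distance is at most $C\theta^L$. The same holds for $\tau\hat u(r_k)$ and $\hat u(r_{k-1})$.

For large $L$, we can therefore write

$$
u_{k-L}=\psi\big(\hat u(r_k),\xi(k)\big)
$$

with uniformly small $\xi(k)$. Since $\tau u_{k-L}=u_{k-1-L}$, property (10) gives the recursions in (3). Each has a unique bounded solution, because $T_j$ is Schur.

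To check fading memory, note that $g_j$ is obtained by solving

$$
E^+(\hat u(\tau y))\big[\psi(\hat u(\tau y),\xi')-\tau\psi(\hat u(y),\xi)\big]=0 .
$$

The difference $\hat u(\tau y)-\tau\hat u(y)$ is regular, since its samples have fading memory and decay exponentially into the past. The displacement $\psi(u,\xi)-u$ is also regular. By (A1) and (A4), so is $g_j$.

It remains to recover $u(k)$. By Assumption 3.1 and Hadamard's global inverse function theorem, the plant equation can be solved uniquely for the newest input. The solution is smooth with fading memory on bounded sets. Starting from $\psi(\hat u(r_k),\xi(k))$, solve it $L$ times with the outputs $r(k-L+1),\dots,r(k)$. This defines $g_0$.

A smooth cutoff extends all these functions to arbitrary $\xi$. The result is a cascade with $\sum_j\dim V_j=n_{\rm us}$ noncausal poles. ∎

## Appendix E. Proof of Theorem 4.1 and of necessity

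*Step 1: motion of the zeros.* In the coordinates $\delta(1),\dots,\delta(N)$ on $\mathcal E_\mu$, a causal $N$-periodic operator with exponentially decaying entries is a matrix that is holomorphic in $1/\mu$ on the closed unit disc.

For $DG(su)$, $0\le s\le1$, this matrix is nonsingular on $|\mu|=1$, because $DG(su)$ is invertible on bounded signals. It is nonsingular at infinity, because the feedthrough is invertible. Its zeros in $|\mu|>1$ therefore form finitely many continuous branches $\mu(s)$. If $\mathcal Z_N(u)\ne\mathcal Z_N(0)$, some branch is nonconstant.

*Step 2: an interpolation constraint.* Let $F$ be a cascade with noncausal poles $\lambda_1,\dots,\lambda_\nu$. Put $a_i=\lambda_i^{-N}$, with $a_i=0$ for a pole at infinity, and

$$
\beta(\mu)=\prod_{i=1}^{\nu}\frac{\mu^{-1}-a_i}{1-\bar a_i\mu^{-1}}.
$$

Let $r$ be $N$-periodic. The factors of $\beta(q^N)$ commute with every $N$-periodic operator, and they cancel the noncausal poles of the linear blocks. Hence $Q=\beta(q^N)DF(r)$ is causal, and so is

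$$
\beta(q^N)De(r)=\beta(q^N)-DG(F(r))\,Q .
$$

For $|\mu|=1$, the matrix of this operator on $\mathcal E_\mu$ has induced maximum norm at most $\eta(F)$. The maximum principle extends this bound to $|\mu|>1$. If $\mu\in\mathcal Z_N(F(r))$, then $DG(F(r))Q$ is singular on $\mathcal E_\mu$, so the matrix has the eigenvalue $\beta(\mu)$. Thus

$$
\eta(F)\ge|\beta(\mu)|\qquad\text{for all }\mu\in\mathcal Z_N(F(r)). \tag{11}
$$

*Step 3: part 1.* Choose a small $N$-periodic $u\in\mathcal B_{a_0}$ with a nonconstant branch $\mu(s)$ and with $\|G(su)\|<a/2$ for $0\le s\le1$. This choice does not depend on $F$.

We may assume that $\eta(F)\le\frac12$. Then $r=G(su)+e(r)$ has a unique solution in $\mathcal B_a$, which is $N$-periodic. Injectivity of $G$ gives $F(r)=su$. So (11) holds along the whole branch.

Let $\Delta>0$ be the diameter of the curve $1/\mu(s)$. Its orthogonal projection onto a suitable line covers an interval of length $\Delta$. On such an interval, Chebyshev's bound shows that a monic polynomial of degree $\nu$ attains modulus at least $(\Delta/4)^\nu$. Projection does not increase distances, and each denominator in $\beta$ has modulus at most two. Hence

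$$
\max_s|\beta(\mu(s))|\ge(\Delta/8)^\nu .
$$

This proves part 1 with $c=\Delta/8$.

*Step 4: part 2.* If $\eta(F)<1$, then $\|I-G_0F_0\|<1$ on the unit circle, so $\det(G_0F_0)$ has winding number zero. The plant contributes $-n_{\rm us}$. Each minimum phase block contributes zero, and each inverse all-pass filter contributes its order. Thus $\nu=n_{\rm us}$, and part 1 applies.

*Step 5: the upper bound.* Define

$$
F^{[n]}(r)(k)=G^{-1}\big(r\,\mathbf 1_{(-\infty,k+n]}\big)(k).
$$

This is a causal filter composed with $q^n$, so it is a cascade of noncausal order $mn$. By fading memory and (A2), $F^{[n]}-G^{-1}$ and its derivative are $O(\theta^n)$ on a small ball. The chain rule gives $\eta(F^{[n]})\le C\theta^n$.

*Step 6: necessity in Theorems 3.1 and 3.2.* An exact cascade maps a small ball into $\mathcal B_{a_0}$ and has $\eta=0$. Part 1 therefore gives $3\Rightarrow1$ in Theorem 3.1.

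For Theorem 3.2, take any periodic $u$ and a cascade that is exact on a ball containing all $G(su)$, $0\le s\le1$. Steps 1 and 2 apply under Assumption 3.1. By (11), every branch $\mu(s)$ stays in the finite zero set of $\beta$. Each branch is therefore constant, and $\mathcal Z_N(u)=\mathcal Z_N(0)$. ∎
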